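# The price of a pole distribution in rational approximation of the exponential on wide sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zhang proved that, on a fixed infinite sector, all root-optimal rational approximants of the exponential have the same limiting pole distribution. We determine how much of this rigidity survives when the opening $\pi-\delta$ tends to $\pi$ and the degree satisfies $n\delta/\log^2n\to\infty$. After magnifying real parts by a factor of order $1/\delta$, the poles of best approximants equidistribute on a V-shaped curve. The optimal exponent alone does not force this law: it allows exactly the distributions that have uniform vertical marginal and lie on or to the left of the V. Each such distribution $\mu$ costs a factor $\exp\{(I(\mu)+o(1))n\delta^2\}$ in accuracy, where $I$ is an explicit, possibly infinite, linear functional. We prove this as a lower bound and construct approximants that attain it. Rigidity therefore holds precisely for error losses $e^{o(n\delta^2)}$. We also identify the wide-sector limit of the equilibrium measure, and show that the best error divided by the $n$th power of the Gonchar–Rakhmanov factor tends to one when $\delta\to0$ and $\log n=o(\delta^{-1/2})$.

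## 1. Introduction

A rational approximant that is nearly as accurate as possible has little freedom in placing its poles. Xue and Zhang [12] recently made this precise for the exponential on a fixed infinite sector. Here we let the sector open toward a half-plane while the degree grows. We ask how much accuracy is then needed to determine the pole distribution, and how much must be given up to place the poles elsewhere.

For $0\le\beta<\pi$, put
$$\Sigma_\beta=\{se^{i\vartheta}:s\ge0,\ |\vartheta|\le\beta/2\},\qquad \delta=\pi-\beta,\qquad f(z)=e^{-z}.$$
Let $\mathcal R_n(\Sigma_\beta)$ be the set of complex rational functions of degree at most $n$ that are bounded on $\Sigma_\beta$. With $\|\cdot\|$ the supremum norm on the sector, define
$$\varepsilon_n(\beta)=\min_{r\in\mathcal R_n(\Sigma_\beta)}\|f-r\|.$$
The minimum is attained and positive [12, Proposition 2.1]. Poles are counted with multiplicity after cancellation.

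### 1.1. The fixed-angle law and the wide-sector question

Gonchar and Rakhmanov [4] proved that $\varepsilon_n(\beta)^{1/n}$ tends to a limit $\rho_\beta\in(0,1)$. By [12, Proposition S2.1],
$$\log(1/\rho_\beta)=\tfrac\pi2\delta-(\log2)\delta^2+O(\delta^3).\tag{1.1}$$
The rigidity theorem [12, Theorem 1.1] provides, for each fixed $\beta$, a compactly supported probability measure $\nu_\beta$ such that
$$\|f-r_n\|^{1/n}\to\rho_\beta\quad\Longrightarrow\quad\frac1n\sum_{p\text{ a pole of }r_n}\boldsymbol\delta_{p/n}\to\nu_\beta\ \text{ weakly}.\tag{1.2}$$
Here $r_n\in\mathcal R_n(\Sigma_\beta)$, and $\boldsymbol\delta$ denotes a unit point mass.

Now let $n$ run through an infinite set of positive integers, and let $\beta=\beta_n$ vary so that
$$\delta\to0,\qquad \frac{n\delta}{\log^2n}\to\infty.\tag{1.3}$$
Since $\rho_\beta\to1$, a condition on $n$th roots carries no information. We call $r_n\in\mathcal R_n(\Sigma_{\beta_n})$ *exponent-optimal* if
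$$\frac{\log\|f-r_n\|}{n\log\rho_\beta}\longrightarrow1.$$
For a fixed angle, this is the hypothesis of (1.2).

The real and imaginary parts of the poles now have different scales. We use the coordinates
$$x(p)=\frac{2\operatorname{Re}p}{\pi n\delta},\qquad y(p)=\frac{\operatorname{Im}p}{\pi n},\qquad \mu[r_n]=\frac1n\sum_p\boldsymbol\delta_{(x(p),y(p))}.\tag{1.4}$$
This is asymptotically the horizontal magnification used for the computed poles in [12, Figure 2]. Measures converge weakly on the compact square $[-\infty,\infty]^2$.

Let $\mathcal A$ be the set of probability measures on
$$\{(x,y):|y|\le1,\ -\infty\le x\le2|y|-1\}$$
whose $y$-marginal is $dy/2$. Define
$$I(\mu)=\frac12\int\frac{2|y|-1-x}{1-y^2}\,d\mu(x,y)\in[0,\infty]\qquad(\mu\in\mathcal A),\tag{1.5}$$
and put $I(\mu)=\infty$ for $\mu\notin\mathcal A$. The only zero of $I$ is the uniform measure $\mu_{\mathrm V}$ on the curve $x=2|y|-1$, $|y|\le1$.

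**Theorem 1.1 (Pole laws and their price).** *Assume (1.3), and let $r_n$ denote elements of $\mathcal R_n(\Sigma_{\beta_n})$.*

*(i) If $r_n$ is exponent-optimal, every limit point of $\mu[r_n]$ belongs to $\mathcal A$.*

*(ii) For any sequence with $\mu[r_n]\to\mu$,*
$$\liminf_{n\to\infty}\frac1{n\delta^2}\log\frac{\|f-r_n\|}{\varepsilon_n(\beta)}\ge I(\mu).\tag{1.6}$$

*(iii) For every $\mu\in\mathcal A$ there is an exponent-optimal sequence with $\mu[r_n]\to\mu$ for which the expression under the lower limit in (1.6) tends to $I(\mu)$.*

For example, moving the poles from the V to the parabola $x=2y^2-1$ costs the factor $\exp\{(1-\log2+o(1))n\delta^2\}$. This loss is invisible in the leading exponent $\pi n\delta/2$.

**Corollary 1.2 (The sharp tolerance for rigidity).** *Assume (1.3), and let $K_n\ge1$. The bound $\|f-r_n\|\le K_n\varepsilon_n(\beta)$ forces $\mu[r_n]\to\mu_{\mathrm V}$ if and only if*
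$$\log K_n=o(n\delta^2).$$
*In particular, best approximants have the law $\mu_{\mathrm V}$. Moreover, the image of $\nu_\beta$ under $z\mapsto(2\operatorname{Re}z/(\pi\delta),\operatorname{Im}z/\pi)$ tends to $\mu_{\mathrm V}$ as $\beta\uparrow\pi$.*

These statements require an estimate of $\varepsilon_n(\beta)$ that is joint in angle and degree. The following one does not assume (1.3).

**Theorem 1.3 (Joint angle–degree estimate).** *There are absolute constants $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and all $n\ge1$,*
$$\left|\log\frac{\varepsilon_n(\beta)}{\rho_\beta^{\,n}}\right|\le C\delta\left\{\log^2(n+1/\delta)+ne^{-c/\delta}\right\}.\tag{1.7}$$
*In particular, $\varepsilon_n(\beta)/\rho_\beta^{\,n}\to1$ if $\delta\to0$ and $\log n=o(\delta^{-1/2})$.*

### 1.2. What is known and what is added

Pole rigidity was announced for the half-line by Stahl and Schmelzer [8]. Baratchart, Stahl and Yattselev [2] proved it for a class of fixed targets, and [12] proved it for fixed sectors. These theorems identify one limit law and do not quantify the cost of others. Trefethen [9] illustrates numerically how quickly accuracy deteriorates when optimal poles are perturbed.

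The closest work is [12]. Its concluding section leaves open both the rescaled limit of $\nu_\beta$ and the sharp error prefactors. Corollary 1.2 answers the first question, and Theorem 1.3 answers the second in the stated wide-sector range. Strong error asymptotics are known on the half-line [1] and on bounded real intervals [6]. The repeated-pole estimates of [13] are for a fixed angle.

A lower bound valid for all $n$ and $0<\beta<\pi$ is the oscillation bound [12, Theorem S1.1]:
$$\varepsilon_n(\beta)\ge\exp\{-\pi(n+\tfrac12)\cot(\beta/2)\}.\tag{1.8}$$
It charges one pole for each period of $f$ that must be resolved. The same count governs unitary approximation on an imaginary interval [5]. Our lower bound also detects how far the poles lie from the sector, which is the source of $I$.

The tools are classical. The lower bound uses inner–outer factorization [3] and a gain–phase relation of the Carleman–Bode type. The construction is a trapezoidal rule for a Cauchy integral, viewed as a rational approximant as in [10, 11]. We add an error-function taper, a device familiar from oscillatory quadrature [7], and a translation of the sector as in [12, Section 5.1]. The new point is that one explicit Poisson integral controls both the lower bound and the quadrature contour, so that the two estimates meet.

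### 1.3. A consequence and the plan of the paper

As $\delta\to0$, the right side of (1.7) is $o(1+n\delta^2)$ uniformly in $n$. To see this, treat $n\le\delta^{-3}$ and $n>\delta^{-3}$ separately. Hence (1.1) gives
$$\varepsilon_n(\beta)=\exp\{-\pi(n+\tfrac12)\cot(\beta/2)+(\log2+o(1))n\delta^2+o(1)\}.$$
Thus, as $\beta\uparrow\pi$, the bound (1.8) is asymptotically an equality exactly when $n\delta^2\to0$.

Section 2 introduces the coordinates and the Poisson integral. Section 3 proves the finite-degree lower bounds, and Section 4 constructs approximants with poles near a prescribed curve. Section 5 combines them. Two auxiliary proofs are in the appendices.

## 2. The transition points and an explicit degree count

It is convenient to prescribe an accuracy $e^{-\tau}$ and ask for the degree. The boundary of the sector then splits into a part where $f$ must be resolved and a part where $f$ is already below the tolerance.

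Throughout, $0<\delta\le\delta_0$ with $\delta_0$ sufficiently small, and constants are absolute unless stated otherwise. Put
$$\gamma=1+\delta/\pi,\qquad \kappa=\sin(\delta/2),\qquad \sigma=\cos(\delta/2),\qquad Y=\tau/\kappa.$$
We have $|f|=e^{-\tau}$ at the *transition points* $z_\pm=Ye^{\pm i\beta/2}$. The maps
$$z=-Y(-it)^\gamma,\qquad t=\tanh\frac{\xi+i\theta}2\tag{2.1}$$
identify $D=\mathbb C\setminus\Sigma_\beta$ with the half-plane $\operatorname{Im}t>0$ and with the strip $0<\theta<\pi$. We regard a function on $D$ as a function of any of these variables.

The *inner boundary* is $-1\le t\le1$, or $\theta=0$. It joins $z_-$ to $z_+$ through the vertex. The *outer boundary* is the remainder, where $\theta=\pi$. For real $t$ we have $\operatorname{Re}z=\tau|t|^\gamma$.

For a bounded real function $\phi$ on $(-1,1)$, define
$$\mathcal V_\phi(t)=\frac1{\pi i}\int_{-1}^1\frac{\phi(\alpha)}{\alpha-t}\,d\alpha,\qquad V_\phi=\operatorname{Re}\mathcal V_\phi.$$
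Thus $V_\phi$ has boundary values $\phi$ on the inner boundary and zero on the outer boundary.

If $\phi$ is Lipschitz and vanishes at $\pm1$, then $\mathcal V_\phi$ is continuous in the closed half-plane. With
$$J(\phi)=\frac1{\pi^2}\int_{-1}^1\frac{\phi(\alpha)}{1-\alpha^2}\,d\alpha,$$
we then have
$$\operatorname{Im}\mathcal V_\phi(1)-\operatorname{Im}\mathcal V_\phi(-1)=2\pi J(\phi),\qquad \int_{\theta=\pi/2}V_\phi\,d\xi=\pi^2J(\phi).\tag{2.2}$$
The first identity is direct. For the second, the integral over the middle of the strip is half the integral over its bottom, where $d\xi=2\,dt/(1-t^2)$.

The basic choice is $\phi_0(\alpha)=1-|\alpha|^\gamma$, for which we write $\mathcal V_0,V_0,J_0$. On the inner boundary, $\tau V_0=\tau-\operatorname{Re}z$. The degree required for accuracy $e^{-\tau}$ will turn out to be close to $a_\beta\tau$, where
$$a_\beta=\frac{\sigma}{\pi\kappa}+2J_0\sim\frac2{\pi\delta}.\tag{2.3}$$

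**Lemma 2.1 (Comparison with the classical factor).** *We have $|\log(1/\rho_\beta)-1/a_\beta|\le C\delta e^{-1/\delta}$.*

This is a reformulation of an expansion in [12], checked in Appendix A.

The next lemma is where the width of the sector matters. It says that $\tau V_0$ grows more slowly than $-\operatorname{Re}z$ as one leaves a transition point, apart from an exponentially small error.

**Lemma 2.2 (Estimates near the transition points).** *Let $d=\min(|t-1|,|t+1|)$. There is $c_0\in(0,1]$ such that, with $E=Ye^{-c_0/\delta}$,*
$$|\mathcal V_0'(t)|\le C\log(4/d)\qquad(0<d\le\tfrac12),\tag{2.4}$$
$$4\tau V_0\le Yd/6+E\qquad(d\le2).\tag{2.5}$$
*In the region $\pi/3\le\theta\le2\pi/3$ we have $d\le2$ and*
$$\operatorname{Re}z\le\tau-Yd/3.\tag{2.6}$$

*Proof.* Integration by parts gives $\mathcal V_0'=\mathcal V_{\phi_0'}$. Uniformly in $\gamma$, the function $\phi_0'$ is bounded, and it is Lipschitz on $1/4\le|\alpha|\le1$. This proves (2.4).

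Since $V_0(\pm1)=0$ and $V_0\le1$, it follows that
$$4\tau V_0\le C_1\delta Yd\log(4/d)\qquad(d\le2).$$
If $\log(4/d)\le1/(6C_1\delta)$, the right side is at most $Yd/6$. Otherwise it is at most $C\delta Y\sqrt d\le Ye^{-1/(12C_1\delta)}$. This proves (2.5).

In the stated region, (2.1) gives $1/3\le|t|^2\le3$, so $d\le2$. It also gives
$$\operatorname{Im}t=\tfrac12|1-t^2|\sin\theta\ge\tfrac{\sqrt3}4d.$$
The segment from $t$ to the nearer of $\pm1$ stays in $1/2\le|t|\le2$, where $z'(t)=iY(1+O(\delta))$. Hence $\operatorname{Re}z=\tau-Y\operatorname{Im}t+O(\delta Yd)$, which implies (2.6). ∎

All errors in the degree will be measured by
$$\Delta(Y)=\log^2(Y+1/\delta)+Ye^{-c_0/(2\delta)}.\tag{2.7}$$
Note that $E/\delta\le C\Delta(Y)$ and $\Delta(4Y)\le4\Delta(Y)$.

## 3. Lower bounds: from accuracy to pole counts

In this section $r\in\mathcal R_n(\Sigma_\beta)$ is any function with $\|f-r\|\le e^{-\tau}$, and $Y\ge1$. Let $t_j$ be its poles in the half-plane coordinate, and let $\theta_j$ be their heights in the strip. Put
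$$b(t)=\prod_j\frac{t-t_j}{t-\overline{t_j}},\qquad G=-\log|b|,\qquad \Psi=e^zr.$$
We first show that the Green potential $G$ of the poles lies above an explicit barrier. We then count the poles twice, with the weights $\theta_j/\pi$ and $1-\theta_j/\pi$.

### 3.1. A barrier for the pole potential

**Lemma 3.1 (Barrier).** *Throughout $D$,*
$$G\ge\min\{\tau V_0,\ \tau-\tau V_0-\operatorname{Re}z\}-E-2.\tag{3.1}$$
*For $\theta\ge\pi/3$, we have $G\ge\tau V_0-E-2$.*

*Proof.* Consider the bounded holomorphic functions
$$A=b\,r\,e^{\tau-\tau\mathcal V_0},\qquad B=b\,e^{\tau\mathcal V_0}.\tag{3.2}$$
On the inner boundary,
$$|\Psi-1|\le e^{-\tau\phi_0},\qquad |A|=|\Psi|\le2,\qquad |B(1-\Psi)|\le1.\tag{3.3}$$
On the outer boundary, $|r|\le2e^{-\tau}$, so $|A|\le2$ and $|B|=1$. Therefore $|A|\le2$ in $D$, and
$$|B\Psi|\le2\exp\{\operatorname{Re}z+2\tau V_0-\tau\}.\tag{3.4}$$
By (2.5) and (2.6), this is at most $2e^E$ for $\pi/3\le\theta\le2\pi/3$.

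Let $M=\max\{1,\sup_{\theta=\pi/3}|B|\}$. The three-lines theorem gives $|B|\le M^{1/2}$ on $\theta=2\pi/3$. The region $\theta<2\pi/3$ is bounded in the $z$-plane, and $B(1-\Psi)$ is holomorphic there and continuous on its closure. The maximum principle yields
$$|B(1-\Psi)|\le M^{1/2}+2e^E\qquad(\theta\le2\pi/3).$$
Returning to $\theta=\pi/3$, we obtain $M\le M^{1/2}+4e^E$, and hence $M\le7e^E$.

Consequently $|B|\le7e^E$ for $\theta\ge\pi/3$, while $|B|\le5e^E+|B\Psi|$ for $\theta\le2\pi/3$. Both assertions follow from (3.4) and $\log7<2$. ∎

### 3.2. Counting poles from the two parts of the boundary

**Proposition 3.2 (Two weighted pole counts).** *Under the assumptions of this section,*
$$\sum_j\frac{\theta_j}\pi\ge J_0\tau-C\Delta(Y),\tag{3.5}$$
$$\sum_j\Bigl(1-\frac{\theta_j}\pi\Bigr)\ge\Bigl(\frac\sigma{\pi\kappa}+J_0\Bigr)\tau-C\Delta(Y).\tag{3.6}$$
*In particular, $n\ge a_\beta\tau-C\Delta(Y)$.*

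*Proof.* The first inequality integrates the barrier. The second follows the argument of $b$ along the inner boundary.

*The outer count.* Integrate the Green function of the strip, with pole at height $\theta_j$, over the line at height $\theta$. The result is piecewise linear in $\theta$, vanishes at $0$ and $\pi$, and has slope jump $-2\pi$ at $\theta_j$. Its value at $\pi/2$ is therefore $\pi\min(\theta_j,\pi-\theta_j)$. Lemma 3.1, the inequality $G\ge0$, and (2.2) give
$$\pi\sum_j\theta_j\ge\int_{\theta=\pi/2}G\,d\xi\ge\pi^2J_0\tau-\int_{\theta=\pi/2}\min(\tau V_0,E+2)\,d\xi.$$
On this line $V_0\le Ce^{-|\xi|/2}$. The last integral is thus at most
$$C\log(2+\tau)+CE\log(2+\tau/E)\le C\Delta(Y).$$

*The inner count.* Put $X=\log(2+Y)$. Choose a smooth function $0\le\chi\le1$ on the inner boundary that equals one for $|\xi|\le X$ and zero for $|\xi|\ge X+1$. Its first two $\xi$-derivatives can be bounded by an absolute constant. Extend $\chi$ by zero to all real $t$.

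For continuous $u$, write $[u]=-\int u\,d\chi$. This is the difference between two averages of $u$, taken within $O(e^{-X})$ of $t=1$ and of $t=-1$. It is nonnegative when $u$ is nondecreasing.

The argument of $b$ increases along $(-1,1)$ by $2\sum_j(\pi-\theta_j)$. By (3.2),
$$2\sum_j(\pi-\theta_j)\ge[\arg b]=[\arg A]-[\arg\Psi]+[\operatorname{Im}z]+\tau[\operatorname{Im}\mathcal V_0].\tag{3.7}$$
By (3.3), we may take $|\arg\Psi|\le\pi/2$. Equations (2.1), (2.2) and (2.4) give
$$[\operatorname{Im}z]=2\sigma Y+O(1),\qquad \tau[\operatorname{Im}\mathcal V_0]=2\pi J_0\tau+O(X).$$
It remains to prove $[\arg A]\ge-C\Delta(Y)$.

The function $A$ has finitely many zeros in the closed half-plane, including infinity, and it vanishes only to a finite power at each. Thus $A/2=b_1O$, where $b_1$ is a finite Blaschke product and $O$ is outer. We have $[\arg b_1]\ge0$. Since $\arg O$ is conjugate to $\log|A/2|$,
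$$[\arg O]=\int_{\mathbb R}\log|A(t)/2|\;\mathcal N\chi(t)\,dt,\qquad \mathcal N\chi(t)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\chi(t)-\chi(\alpha)}{(t-\alpha)^2}\,d\alpha.$$
Off the support of $\chi$, both factors in the first integral are nonpositive. That part of the integral can therefore be discarded.

On the support, $|\mathcal N\chi(t)|\le C/(1-t^2)$. To verify this, use $|\chi''|\le C(1-|t|)^{-2}$ for $|\alpha-t|<(1-|t|)/2$, and use $0\le\chi\le1$ elsewhere. Also $\tau\phi_0\ge c\tau e^{-X}\ge c'\delta$ on the support, so (3.3) gives $|A|\ge c''\delta$ there. Therefore
$$[\arg O]\ge-C(X+1)\log(1/\delta)\ge-C\Delta(Y).$$
Division of (3.7) by $2\pi$ proves (3.6). Adding (3.5) and (3.6) gives the last assertion. ∎

## 4. Approximants with poles near a prescribed curve

We now attain the count of Proposition 3.2. The same construction moves the poles to the left by a prescribed profile $q$, at the cost of about $J(q)\tau$ additional poles. Constants in this section may depend on $q$.

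**Proposition 4.1 (A tapered trapezoidal approximant).** *Let $q\in C_c^\infty(-1,1)$ be nonnegative. There are $\delta_q,C_q>0$ with the following property. If $\delta\le\delta_q$ and $Y\ge C_q\Delta(Y)$, there is a rational function $r$, bounded on $\Sigma_\beta$, such that*
$$\|f-r\|\le(1+\delta)e^{-\tau},\qquad \deg r\le(a_\beta+J(q))\tau+C_q\Delta(Y).\tag{4.1}$$
*If $\delta\to0$ and $\Delta(Y)=o(\tau)$, then for all but $O(\Delta(Y))$ of its poles $p$, the point $(\operatorname{Re}p/\tau,\operatorname{Im}p/Y)$ lies within a uniform distance $o(1)$ of the curve*
$$x=2|y|-1-q(y),\qquad |y|\le1.\tag{4.2}$$

*Proof.* Put
$$\Omega=Y+1/\delta,\qquad R=40\log\Omega+E,\qquad \Sigma'=\Sigma_\beta+R.$$
By choosing $C_q$ large, we may assume that $Y/R$ exceeds any fixed constant. We approximate $f$ on $\Sigma'$ with error $(1+\delta)e^{-\tau-R}$ and translate back at the end. The starting point is
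$$f(z)=\frac1{2\pi i}\int_{\partial\Sigma_\beta}\frac{f(\zeta)}{\zeta-z}\,d\zeta\qquad(z\in\Sigma').\tag{4.3}$$
The outer boundary will produce the main error, and the inner boundary will produce almost all the poles.

*Negligible and local terms.* Call a term *negligible* if it is $O(\delta^2e^{-\tau-R})$ on $\Sigma'$. By the choice of $R$, this includes every term of size $O(\Omega^2e^{-\tau-11R/10})$.

Call a term *local* if it is the Cauchy transform of a measure of total variation at most $e^{-\tau+CR}$, supported in one of the half-disks $\overline D\cap\{|\zeta-z_\pm|\le CR\}$. A local term is a rational function of degree $O(R)$ plus a negligible term.

Indeed, let $p\in D$ lie on the normal at $z_\pm$, at distance $KR$. For a large constant $K$, the half-disk lies in $|\zeta-p|\le(K+\frac14)R$, whereas $|z-p|\ge(K+\frac12)R$ on $\Sigma'$. It suffices to keep $O(R)$ terms of the expansion of $1/(\zeta-z)$ in powers of $(\zeta-p)/(z-p)$.

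*The outer rays.* For the upper ray, introduce
$$v=v_1+iv_2=e^{-i\beta/2}(z-z_+-R)-3R,\qquad \Phi(z)=\frac1{\sqrt{2\pi R}}\int_{-\infty}^ve^{-s^2/(2R)}\,ds.$$
The upper edge of $\Sigma'$ lies on $v_2=0$, and that of $\Sigma_\beta$ lies on $v_2=\sigma R$. We have
$$|f|=e^{-\tau-R}\exp\{-\kappa(v_1+3R)+\sigma v_2\}.\tag{4.4}$$
Integration along horizontal lines shows that
$$|\Phi|\le e^{(v_2^2-v_1^2)/(2R)}\quad(v_1\le0),\qquad |1-\Phi|\le e^{(v_2^2-v_1^2)/(2R)}\quad(v_1\ge0).\tag{4.5}$$

Let $T_+$ be the Cauchy integral of $f\Phi$ over the whole line $v_2=\sigma R$, oriented as in (4.3). Compare it with the contribution of the upper outer ray to (4.3). By (4.4) and (4.5), the difference is a local term, from $|v_1|\le4R$, plus a negligible term, from $|v_1|\ge4R$.

The same estimates give, for $|h|\le R$,
$$\int_{v_2=h}|f\Phi|\,|dv|\le C\Omega\exp\{-\tau-R+\sigma h+h^2/(2R)\}.$$
This is negligible for both $h=-R$ and $h=-R/4$. If $z\in\Sigma'$ has $v_2\ge-R/2$, move the line of integration to $h=-R$. The residue theorem shows that $T_+(z)=f(z)\Phi(z)$ up to a negligible term. If $v_2<-R/2$, move the line to $h=-R/4$ instead. Then $T_+(z)$ itself is negligible.

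On the upper edge of $\Sigma'$ we have $0\le\Phi\le1$, and
$$|f\Phi|\le e^{-\tau-R}.$$
This follows from (4.4) when $v_1\ge-3R$, and from (4.4) and (4.5) otherwise. On the lower edge $v_1\le-3R$, so $T_+$ is negligible there.

Define $T_-$ for the lower ray by reflection. Both functions are bounded and holomorphic on $\Sigma'$. The maximum principle gives
$$\sup_{\Sigma'}|T_++T_-|\le(1+O(\delta^2))e^{-\tau-R}.\tag{4.6}$$

*The inner boundary.* Set
$$\phi=\tau\phi_0+\tfrac12\tau q+2R,\qquad Z=\omega\exp\{\tau+2R-z-2\mathcal V_\phi\},$$
where the constant $\omega$, with $1\le|\omega|\le2$, is chosen below. The constant term of $\phi$ contributes $2R\{1+i(\xi+i\theta)/\pi\}$ to $\mathcal V_\phi$.

Let $Q$ be the rectangle $|\xi|<X$, $0<\theta<\pi/2$, where now $Ye^{-X}=100R$. We estimate $Z$ on its sides.

On the bottom, $\phi\ge\tau+2R-\operatorname{Re}z$. Therefore
$$|Z|\le\tfrac12,\qquad |fZ|\le2e^{-\tau-2R}.\tag{4.7}$$

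On the top, $d\ge e^{-X}$. Lemma 2.2 and the bound $V_q\le Cd$ give, for small $\delta$,
$$4V_\phi+\operatorname{Re}z-\tau\le-Yd/7+9R\le0.$$
Hence on the top
$$|Z|\ge2,\qquad |f/Z^2|\le e^{-\tau-4R}.\tag{4.8}$$

On the vertical sides, $d$ is comparable to $R/Y$, and $\log(4/d)\le C/\delta$ because $R\ge E$. Lemma 2.2 gives $V_\phi\le CR$ and $|(\log Z)'|\le C$ there, with the derivative taken in $z$. These sides have length $O(R)$ in the $z$-plane.

At each point, the area average of $(1+|Z|)/|1+Z|$ over $1\le|\omega|\le2$ is bounded by an absolute constant. We can therefore fix $\omega$ so that
$$\int_{\text{vertical sides}}\frac{1+|Z|}{|1+Z|}\,|dz|\le CR.\tag{4.9}$$
In particular, $1+Z$ has no zeros on $\partial Q$.

The parts $|\xi|\ge X$ of the inner boundary contribute local terms to (4.3). On the bottom of $Q$, write
$$f=\frac{fZ}{1+Z}+\frac fZ-\frac f{Z(1+Z)}.\tag{4.10}$$
The first term has a negligible Cauchy integral by (4.7).

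For the second term, extend the integral to the whole inner boundary. This adds only local terms, by (2.5). The function
$$f/Z=\omega^{-1}e^{-\tau-2R+2\mathcal V_\phi}$$
is bounded and holomorphic in $D$, with limit $c_\infty=\omega^{-1}e^{-\tau-2R}$ at infinity. The inner integral of the constant $c_\infty$ is negligible. By Cauchy's theorem, the inner integral of $f/Z-c_\infty$ is the negative of its outer integral. On the outer boundary,
$$|f/Z-c_\infty|\le Ce^{-\tau-2R}\min(1,Y/|t|).$$
The $L^2(|d\zeta|)$ norm of $\min(1,Y/|t|)$ is $O(Y^{(1+\gamma)/2})$, and that of $1/(\zeta-z)$ is $O(1)$ for $z\in\Sigma'$. The Cauchy–Schwarz inequality shows that the outer integral is negligible.

For the third term, move the contour to the other three sides of $Q$. The top is negligible by (4.8), and the vertical sides give local terms by (4.9). The residues form a rational function whose degree is at most the number $N$ of zeros of $1+Z$ in $Q$.

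Replace every local term by its rational approximation. Together with (4.6), this gives a rational function $r_0$ of degree at most $N+O(R)$, with poles in $D$, such that
$$\sup_{\Sigma'}|f-r_0|\le(1+\delta)e^{-\tau-R}.$$
Then $r(z)=e^Rr_0(z+R)$ has the error required in (4.1).

*The degree.* Apply the argument principle to $1+Z$ on $Q$. The bottom contributes $O(1)$ by (4.7), and the vertical sides contribute $O(R)$ by (4.9). On the top, $\arg(1+Z)-\arg Z$ stays bounded. Thus $2\pi N$ equals, up to $O(R)$, the increase of $\operatorname{Im}(z+2\mathcal V_\phi)$ from the upper left corner to the upper right corner. By (2.2) and (2.4),
$$2\pi N=2\sigma Y+4\pi\tau\{J_0+\tfrac12J(q)\}+O(RX).$$
Since $X\le\min(\log\Omega,c_0/\delta)$, we have $RX\le C\Delta(Y)$. This proves the degree bound.

*The pole locations.* Suppose that $\delta\to0$ and $\Delta(Y)=o(\tau)$, so that $R=o(\tau)$. At a zero of $1+Z$,
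$$\operatorname{Re}z=\tau-2V_\phi+O(R)=O(\tau).$$
In $Q$ we have $|t|\le1$ and $z/Y=it+o(1)$ uniformly. Since $\tau/Y\to0$, the zeros satisfy $\operatorname{Im}t=o(1)$.

With $y=\operatorname{Re}t$, equicontinuity of the Poisson integrals gives
$$V_\phi/\tau=1-|y|+q(y)/2+o(1).$$
Hence $\operatorname{Re}z/\tau=2|y|-1-q(y)+o(1)$ and $\operatorname{Im}z/Y=y+o(1)$. Translation by $R$ does not affect these relations. ∎

## 5. The wide-sector limit: from pole counts to pole laws

The two preceding sections agree on the degree up to $O(\Delta)$, which proves the error estimate. We then pass to the limit in the barrier to identify the possible pole laws. Their price comes from the inner count (3.6).

### 5.1. The best error

*Proof of Theorem 1.3.* Let $\tau=\log(1/\varepsilon_n(\beta))$. By (1.8), $Y\le Cn$. Proposition 3.2 gives
$$a_\beta\tau\le n+C\Delta(n),$$
and this is trivially true if $Y<1$. Lemma 2.1 now yields $\varepsilon_n(\beta)\ge\rho_\beta^{\,n}e^{-C\delta\Delta(n)}$.

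For the upper bound, fix $q$ as in Proposition 4.1, and suppose that $n\ge8C_q\Delta(n)$. Choose $\tau$ by
$$(a_\beta+J(q))\tau=n-4C_q\Delta(n).$$
For small $\delta$ we have $n\le Y\le4n$, so that proposition applies and gives $r_n^q\in\mathcal R_n(\Sigma_\beta)$. By Lemma 2.1,
$$\log\frac{\|f-r_n^q\|}{\rho_\beta^{\,n}}\le\frac{nJ(q)}{a_\beta^2}+O_q(\delta\Delta(n)).\tag{5.1}$$

Take $q=0$. In the remaining case $n<8C_0\Delta(n)$, the zero approximant gives $\varepsilon_n(\beta)\le1\le\rho_\beta^{\,n}e^{C\delta\Delta(n)}$. This proves (1.7). ∎

From now on assume (1.3). Then $\Delta(n)=o(n\delta)$, and therefore
$$\log(1/\varepsilon_n(\beta))=n/a_\beta+o(n\delta^2).\tag{5.2}$$

### 5.2. The possible limits

**Proposition 5.1 (Limit form of the barrier).** *Assume (1.3). Let $r_n$ be exponent-optimal with $\mu[r_n]\to\mu$, and put $\tau=\log(1/\|f-r_n\|)$. Then $\mu\in\mathcal A$, and*
$$\liminf_{n\to\infty}\Bigl(\frac1{\pi\tau}\sum_j\theta_j-J_0\Bigr)\ge\frac4{\pi^2}I(\mu).\tag{5.3}$$

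*Proof.* We have $\tau\sim\pi n\delta/2$ and $Y\sim\pi n$. By (3.6), $\sum_j\theta_j=o(n)$. Thus all but $o(n)$ of the points $t_j$ lie within $o(1)$ of $[-1,1]$.

Define the *depth* of a pole by $s_j=\operatorname{Im}t_j/\kappa$. It suffices to argue along an arbitrary subsequence on which
$$\frac1n\sum_j\boldsymbol\delta_{(\operatorname{Re}t_j,\,s_j)}\longrightarrow\widetilde\mu.$$
The limit is a measure on $[-1,1]\times[0,\infty]$ of mass at most one.

Equation (2.1) gives
$$\operatorname{Re}z=Y|t|^\gamma\sin\{\delta/2-\gamma\arcsin(\operatorname{Im}t/|t|)\}.$$
Let $t=\alpha+i\kappa s$, with $|\alpha|$ bounded above and away from zero, and with $\kappa s\to0$. Then
$$\operatorname{Re}z/\tau=|\alpha|-s+o(1+s),\qquad \operatorname{Im}z/Y=\alpha+o(1).\tag{5.4}$$

*Averaging the barrier.* Fix $h>0$ and a continuous function $g\ge0$ with compact support in $(-1,1)\setminus\{0\}$. At $t=\alpha+i\kappa h$,
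$$\log\left|\frac{t-\overline{t_j}}{t-t_j}\right|=\int_{\kappa|h-s_j|}^{\kappa(h+s_j)}\frac{u\,du}{(\alpha-\operatorname{Re}t_j)^2+u^2}.$$
As a function of $\alpha$, this is a mixture of Poisson kernels with total mass $2\pi\kappa\min(h,s_j)$. For all but $o(n)$ indices, their widths tend uniformly to zero. Since $2\pi\kappa n/\tau\to2$,
$$\frac1\tau\int g(\alpha)G(\alpha+i\kappa h)\,d\alpha\longrightarrow2\int g(y)\min(h,s)\,d\widetilde\mu(y,s).$$
By (5.4), the right side of (3.1), divided by $\tau$, tends to $\min(1-|\alpha|,h)$ uniformly on the support of $g$. Hence
$$2\int g(y)\min(h,s)\,d\widetilde\mu\ge\int g(y)\min(h,1-|y|)\,dy.\tag{5.5}$$

*The marginal and the support.* Taking $h$ small in (5.5) shows that the $y$-marginal of $\widetilde\mu$ is at least $dy/2$. Its mass is at most one, so it equals $dy/2$.

Next take $g$ supported where $1-|y|>h$. Then (5.5) becomes
$$\int g(y)(h-s)_+\,d\widetilde\mu\le0.$$
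Letting $h$ range over the positive rationals gives $s\ge1-|y|$ almost everywhere.

There is no mass at $y=0$, so (5.4) identifies $\mu$ as the image of $\widetilde\mu$ under $x=|y|-s$. Therefore $\mu\in\mathcal A$.

*The weighted count.* For $|t_j|<1$,
$$\theta_j=\arctan\frac{2\kappa s_j}{1-|t_j|^2}.$$
Restrict to $|\operatorname{Re}t_j|\le1-1/k$, replace $s_j$ by $\min(s_j,k)$, and let first $n$ and then $k$ tend to infinity. Since $n\kappa/\tau\to1/\pi$, we obtain
$$\liminf\frac1{\pi\tau}\sum_j\theta_j\ge\frac2{\pi^2}\int\frac s{1-y^2}\,d\widetilde\mu=J(1-|y|)+\frac4{\pi^2}I(\mu).$$
Finally $J_0\to J(1-|y|)$, which proves (5.3). ∎

**Remark 5.2 (Why magnification is needed).** The proof also shows that, under (1.3), the unmagnified poles $p/n$ of every exponent-optimal sequence equidistribute on $[-i\pi,i\pi]$. All laws in $\mathcal A$ collapse to this one in the scaling of (1.2).

### 5.3. The price and the sharp tolerance

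Write $\mu_q\in\mathcal A$ for the measure carried by the curve (4.2). Then
$$I(\mu_q)=\tfrac{\pi^2}4J(q).\tag{5.6}$$
Rapidly oscillating profiles produce the other members of $\mathcal A$.

**Lemma 5.3 (Approximation by graphs).** *For every $\mu\in\mathcal A$ there are nonnegative $q_k\in C_c^\infty(-1,1)$ such that $\mu_{q_k}\to\mu$ and $\limsup I(\mu_{q_k})\le I(\mu)$.*

The proof is in Appendix B.

*Proof of Theorem 1.1.* Part (i) is contained in Proposition 5.1.

For (ii), suppose that the lower limit is finite, and pass to a subsequence attaining it. By (5.2), this subsequence is exponent-optimal. Inequality (3.6) and Proposition 5.1 give
$$\liminf\frac{n-a_\beta\tau}\tau\ge\liminf\Bigl(\frac1{\pi\tau}\sum_j\theta_j-J_0\Bigr)\ge\frac4{\pi^2}I(\mu).$$
On the other hand,
$$\log\frac{\|f-r_n\|}{\varepsilon_n(\beta)}=\frac\tau{a_\beta}\cdot\frac{n-a_\beta\tau}\tau+o(n\delta^2),\qquad \frac\tau{a_\beta}\sim\frac{\pi^2}4n\delta^2.$$
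This proves (1.6).

For (iii), first fix $q$. Equations (5.1), (5.2) and (5.6) show that $r_n^q$ is exponent-optimal and that
$$\limsup\frac1{n\delta^2}\log\frac{\|f-r_n^q\|}{\varepsilon_n(\beta)}\le I(\mu_q).$$
By Proposition 4.1, every limit point of $\mu[r_n^q]$ is carried by the curve (4.2). By (i), its $y$-marginal is $dy/2$. Thus $\mu[r_n^q]\to\mu_q$.

For general $\mu\in\mathcal A$, take the profiles of Lemma 5.3. Set $r_n=r_n^{q_{k(n)}}$, with $k(n)\to\infty$ sufficiently slowly. This sequence is exponent-optimal, its pole measures tend to $\mu$, and its upper limit in (1.6) is at most $I(\mu)$. Part (ii) gives equality. ∎

*Proof of Corollary 1.2.* If $\log K_n=o(n\delta^2)$, Theorem 1.1(ii) gives $I(\mu)=0$ for every limit point $\mu$. Hence $\mu=\mu_{\mathrm V}$.

Conversely, suppose that $\log K_n\ge cn\delta^2$ along a subsequence, with $c>0$. Choose $q\ne0$ with $I(\mu_q)<c$. Use $r_n^q$ at the large indices of that subsequence, and best approximants elsewhere. The error bound holds, but the pole measures do not converge to $\mu_{\mathrm V}$.

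Finally, let $\beta_k\uparrow\pi$, and fix a metric for weak convergence. By (1.2), we can choose increasing degrees $n_k$ with two properties. First, (1.3) holds along them. Second, the measure (1.4) of a best approximant of degree $n_k$ is within $1/k$ of the rescaled $\nu_{\beta_k}$. These pole measures tend to $\mu_{\mathrm V}$, and so do the rescaled equilibrium measures. ∎

## 6. Conclusions

In the regime (1.3), pole rigidity has two levels. The leading exponent, of order $n\delta$, fixes the vertical distribution and keeps the poles on one side of the V. The next order, $n\delta^2$, is needed to place them on it, and the functional (1.5) gives the exact cost of any other placement. Thus the theorem of [12] does not extend to wide sectors at the scale on which the shape of its arc is visible, unless its tolerance is tightened to $e^{o(n\delta^2)}$.

The remainder in (1.7) grows with $n$ at a fixed angle, so it gives no prefactor there. Its constants have not been computed, and it does not certify the numerical candidates in [12]. We have also not determined the pole law when $n\delta=O(\log^2n)$.

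## Appendix A. Comparison with the Gonchar–Rakhmanov factor

*Proof of Lemma 2.1.* Let $\eta=\delta/(2\pi)$, and let $\psi$ be the digamma function. The proof of [12, Proposition S2.1] shows that
$$\frac{\pi^2}{\log(1/\rho_\beta)}=\psi(-\eta)+\psi(1+\eta)-2\psi(1)+4\log2+O(\eta^{-1}e^{-1/\eta}).$$
We use the standard identities
$$\psi(-\eta)=\psi(1+\eta)+\pi\cot\pi\eta,\qquad \psi(\tfrac12)=\psi(1)-2\log2,$$
$$\psi(1+\eta)-\psi(\tfrac12)=2\int_0^1\frac{1-\alpha^\gamma}{1-\alpha^2}\,d\alpha=\pi^2J_0.$$
They give
$$\frac1{\log(1/\rho_\beta)}=a_\beta+O(\delta^{-1}e^{-2\pi/\delta}).$$
Taking reciprocals proves the lemma. ∎

## Appendix B. Approximation by graph measures

*Proof of Lemma 5.3.* This is the usual approximation of a Young measure by oscillating functions. Use the coordinates $(y,u)$, where $u=2|y|-1-x\in[0,\infty]$.

Replace $u$ by $\min(u,k)$ for $|y|\le1-1/k$, and by zero otherwise. The resulting measures tend to $\mu$ and have no larger value of $I$. It is therefore enough to treat one such measure.

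Divide $[-1+1/k,1-1/k]$ into short intervals. On each interval, let $q$ be the nondecreasing function whose distribution under $dy/2$ is that of $u$ under the corresponding restriction of $\mu$. Put $q=0$ elsewhere. As the mesh tends to zero, the graph measures converge to $\mu$.

Mollification makes $q$ smooth and changes it arbitrarily little in $L^1$. We can keep $0\le q\le k$, with $q=0$ for $|y|\ge1-1/(2k)$. On the supports of all these measures, $u/(1-y^2)$ agrees with one bounded continuous function. Hence the values of $I$ converge as well. ∎
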